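# Rational Critics Dueling on a Poset: Decoys Have Strength 2/w

Claude

*Autonomous unpublished manuscript*

## Abstract

Audiffren and Ralaivola find the Pareto front of a poset from noisy duels with the help of decoys, which are degraded copies of the arms. Their sample complexity scales as $\Delta^{-2}$, where $\Delta$ is the strength of the decoys, and their formal model allows any strength. We determine how large $\Delta$ can be when each duel is decided by a random critic who holds a ranking of the items. The largest strength available on all posets of width $w$ is $(2+o(1))/w$. The upper bound holds even if the critics are chosen with full knowledge of the poset. As a consequence, a decoy comparison costs $\Theta(w^2\log(1/\delta))$ duels in the worst case. The obstruction is invisible on small examples: for posets of size polynomial in $w$, the answer is $w^{-1/2}$ up to logarithmic factors.

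## 1 Introduction

**Asking a committee about a blurred film.** Suppose that a committee of critics splits evenly between two films. The films may be incomparable, or one may be very slightly better, and no finite poll settles the matter. Audiffren and Ralaivola [1] propose to show the critics a *decoy*, such as a low-resolution copy of one film. A good decoy of $a$ loses by a margin $\Delta$ to every film at least as good as $a$, and still ties with the films incomparable to $a$. With such decoys, their algorithm UnchainedBandits finds the maximal elements of a poset with $K$ arms and width $w$ in

$$O\big(Kw\log(NK^2/\delta)/\Delta^2\big) \tag{1}$$

duels. Here $\delta$ is the error probability and $N$ the number of peeling rounds.

**Rational critics.** The most direct way to improve (1) is to increase $\Delta$. Nothing in the formal model prevents this, since Proposition 3.4 of [1] adds a decoy of any strength by writing new entries in the matrix of winning probabilities. The authors warn informally that a very strong decoy would, in practice, lose to incomparable films too.

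We show that their own motivating scenario imposes a precise limit. If each critic has a ranking of the films, the entries of the matrix can no longer be chosen freely. This is the general random utility model [4]. It contains the Bradley–Terry, Thurstone and Mallows models and all their mixtures.

**Keys: stars and sparse graphs.** Split the poset into $w$ chains. A critic helps to separate a chain of arms from a chain of decoys by interleaving the two in her ranking. There are $w^2$ such pairs of chains. By arranging the $2w$ chains in stars, one critic can serve almost $2w$ pairs, which suggests a strength of $2/w$. To show that nothing better is possible, we build a poset on a graph whose small subgraphs are almost as sparse as forests.

**Contributions.** Let $\Delta^*(w)$ be the largest strength that rational critics can provide on every poset of width at most $w$. Our main result, Theorem 1, is

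$$\frac{2}{w+4\sqrt w+8}\;\le\;\Delta^*(w)\;\le\;\frac{2}{w-1}.$$

In the worst case, optimizing the decoys therefore brings (1) down to order $Kw^3\log(NK^2/\delta)$ and no further. Theorem 2 shows that a better pairwise test does not help: any such test needs $\Omega(w^2\log(1/\delta))$ duels. Theorem 3 shows that every poset forcing $\Delta=O(1/w)$ has $2^{\Omega(\sqrt w)}$ arms. Ours has $2^{w^{O(1)}}$.

Section 2 sets up the model, Section 3 contains the results, and Section 4 compares them with earlier work. The two longer proofs are in the appendix.

## 2 Problem Statement: Decoys Judged by a Committee

### 2.1 Reminders on Posets and Decoys

All posets are finite. We write $a\parallel b$ when $a$ and $b$ are incomparable. The *width* is the largest size of an antichain. By Dilworth's theorem, a poset of width $w$ can be partitioned into $w$ chains. The next two definitions come from [1].

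**Definition 2.1 (Dueling bandit on a poset).** In a duel, $a$ beats $b$ with probability $1/2+\gamma_{ab}$, independently of the past. The *margins* $\gamma_{ab}=-\gamma_{ba}$ define a dueling bandit on the poset $\mathcal S$ if $\gamma_{ab}>0$ exactly when $a\succ b$. In particular, incomparable arms have margin zero.

**Definition 2.2 ($\Delta$-decoy).** An element $a'$ is a $\Delta$-decoy of $a$ if $\gamma_{ca'}\ge\Delta$ for all $c\succcurlyeq a$, and $c\parallel a'$ for all $c\parallel a$.

### 2.2 Committees

**Definition 2.3 (Committee).** A committee on a finite set is a probability distribution on its rankings (linear orders). Its margins are $\gamma_{uv}=\mathbb P(u\text{ is ranked above }v)-1/2$.

Let $\mathcal S'=\{a':a\in\mathcal S\}$ be a disjoint copy of $\mathcal S$.

**Definition 2.4 (Rational decoys).** Let $\Delta>0$. A committee on $\mathcal S\cup\mathcal S'$ is a *rational family of $\Delta$-decoys* for $\mathcal S$ if, for every $a\in\mathcal S$:

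- its margins on $\mathcal S\cup\{a'\}$ define a dueling bandit on a poset that induces the given order on $\mathcal S$;
- in this bandit, $a'$ is a $\Delta$-decoy of $a$.

Thus each critic ranks the arms and places each decoy somewhere in her ranking. Duels between two decoys are unconstrained, as UnchainedBandits never plays them.

**Problem statement.** Let $\Delta^*(\mathcal S)$ be the supremum of the strengths $\Delta$ of rational families for $\mathcal S$. We want to compute

$$\Delta^*(w)=\inf\{\Delta^*(\mathcal S):\mathrm{width}(\mathcal S)\le w\}.$$

The designer chooses the whole committee, including its opinions on $\mathcal S$. An upper bound on $\Delta^*$ therefore also applies to any committee given in advance.

For constructions, an idea of McGarvey [5] lets us ignore strict inequalities between arms.

**Lemma 2.5.** Let $\Delta>0$. Suppose that a committee on $\mathcal S\cup\mathcal S'$ satisfies:

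- $\gamma_{ca'}\ge\Delta$ if $c\succcurlyeq a$, and $\gamma_{ca'}=0$ otherwise;
- $\gamma_{ab}\ge0$ if $a\succ b$, and $\gamma_{ab}=0$ if $a\parallel b$.

Then $\Delta^*(\mathcal S)\ge\Delta$.

*Proof.* For $a\succ b$, take the uniform distribution on the rankings in which $a$ is immediately above $b$. Its only nonzero margin is on the pair $\{a,b\}$. Mix all these distributions into the committee with arbitrarily small weights. ∎

## 3 Contributions

**Theorem 1.** For every $w\ge2$,
$$\frac{2}{w+4\sqrt w+8}\le\Delta^*(w)\le\frac2{w-1}.$$

We prove the two inequalities in turn.

### 3.1 Building Decoys

**Proposition 3.1.** Let $w\ge2$. Every poset of width at most $w$ has $\Delta^*(\mathcal S)\ge 2/(w+4\sqrt w+8)$.

*Proof.* Let $r=\lceil\sqrt w\rceil$ and $W=r^2$. Partition $\mathcal S$ into chains $C_1,\dots,C_W$, some possibly empty, and let $C'_l$ be the copy of $C_l$ in $\mathcal S'$.

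Call a ranking of some arms and decoys *faithful* if it respects the order among arms, respects the copied order among decoys, and puts $c$ above $a'$ exactly when $c\succcurlyeq a$. There is a faithful ranking $\pi_k$ of $C_k\cup\mathcal S'$. To build it, insert each $a'$ in the gap just below the upper segment $\{c\in C_k:c\succcurlyeq a\}$, and order each gap by a linear extension. Symmetrically, there is a faithful ranking $\pi'_l$ of $\mathcal S\cup C'_l$.

Set
$$\rho=\frac{2r(r-1)}{W^2},\qquad \sigma=\frac{r(r-1)(r-2)}{W^2(W-1)},$$
so that $W\sigma<1/r$. The committee has three kinds of critics, whose weights we normalize at the end.

- **Stars (weight 1).** Choose $r$ arm chains and $r$ decoy chains uniformly as centres. Distribute the other decoy chains uniformly among the arm centres, $r-1$ to each, and likewise the other arm chains among the decoy centres. Rank each of the $2r$ stars by restricting the ranking $\pi_k$ or $\pi'_l$ of its centre. Concatenate the stars in uniformly random order.
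- **Corrections (weight $\sigma$ for each $l$).** Rank the arms by the reverse of $\pi'_l$. Put all the decoys on top or all at the bottom, according to a fair coin.
- **Offset (weight $\rho$).** Rank the arms uniformly at random, above all the decoys.

A given arm chain and a given decoy chain share a star with probability $\rho$. The weighted margin of $c$ over $a'$ is therefore
$$\rho\big(\mathbf 1_{c\succcurlyeq a}-\tfrac12\big)+0+\tfrac\rho2=\rho\,\mathbf 1_{c\succcurlyeq a}.$$
Two distinct arm chains both lie in a star centred at $C'_l$ with probability $\sigma$. The corrections thus cancel all margins between different arm chains. Within a chain, the weighted margin of the better arm is $(1-W\sigma)/2>0$.

Lemma 2.5 applies with $\Delta=\rho/(1+W\sigma+\rho)$. Since $(r-1)^2\le w-1$,
$$\frac2\Delta\le2+\frac{r^2(r+1)}{r-1}\le (r-1)^2+4(r-1)+9\le w+4\sqrt w+8.\qquad∎$$

### 3.2 A Poset without Strong Decoys

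The upper bound comes from a single linear inequality that all committees satisfy.

**Proposition 3.2.** Let $w\ge2$ and $\varepsilon\in(0,1]$. There are a poset $\mathcal S$ of width $w$, with $\log|\mathcal S|\le w^{O_\varepsilon(1)}$, and random arms $c_1,a_1,c_0,a_0$ such that:

1. we always have $c_1\succ a_1$ and $c_0\parallel a_0$;
2. there is always an arm $z$ with $z\succ a_1$ and $z\parallel c_1$;
3. every committee on $\mathcal S\cup\mathcal S'$ satisfies
$$\mathbb E\,\gamma_{c_1a_1'}-\mathbb E\,\gamma_{c_0a_0'}\le\frac{2+\varepsilon}{w-1}. \tag{2}$$

The poset is built from the graph in the next lemma. Both statements are proved in the appendix. We write $[n]=\{0,\dots,n-1\}$, and say that a set of vertices *spans* the arcs that have both ends in it.

**Lemma 3.3.** Let $w\ge2$ and $\eta,\beta\in(0,1/2]$. There is an integer $n$, with $n^\beta\ge5w/\eta$ and $\log n\le(w/\beta)^{O_\eta(1)}$, and there are strictly increasing partial maps $f_{kl}$ from $[n]$ to $[n]$, one for each ordered pair of distinct $k,l\in[w]$, such that:

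1. each $f_{kl}$ is defined on at least $(1-\eta)n$ points, and $x\le f_{kl}(x)\le x+\eta n$ on its domain;
2. in the digraph $G$ on $[w]\times[n]$ with arcs $(k,x)\to(l,f_{kl}(x))$, every set $R$ of at most $n^{1-\beta}$ vertices spans at most $(1+\eta)|R|$ arcs.

*Proof of Theorem 1.* The lower bound is Proposition 3.1. For a rational family of $\Delta$-decoys on the poset of Proposition 3.2, the left side of (2) is at least $\Delta$. Let $\varepsilon\to0$. ∎

**Approximate ties.** Suppose the decoys only satisfy $|\gamma_{ca'}|\le\tau$ for $c\parallel a$. Then (2) gives $\Delta\le\tau+(2+\varepsilon)/(w-1)$. Beyond the threshold, any gain in strength is matched by a bias against incomparable arms. This quantifies the warning in [1].

### 3.3 The Cost of a Decoy Comparison

A *comparison test* is handed two distinct arms $a,b$. It adaptively plays the duels $(a,b)$, $(a,b')$ and $(a',b)$, and then declares the arms comparable or incomparable. It may be tailored to the poset and the committee, but it sees only the outcomes, not the names of the arms. The decoy comparison of [1] is such a test.

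**Theorem 2.** Let $w\ge37$ and $\delta\le1/4$. There is a poset of width $w$ with the following property. For any rational family of decoys, any comparison test that errs with probability at most $\delta$ on every pair plays, in expectation, at least
$$\frac{(w-1)^2}{216}\ln\frac1{2.4\,\delta}$$
duels on every incomparable pair. Conversely, every poset of width $w$ has a rational family for which $O(w^2\log(1/\delta))$ duels suffice.

*Proof.* The converse follows from Proposition 3.1 and Hoeffding's inequality.

For the lower bound, use Proposition 3.2 with $\varepsilon=1$. On an incomparable pair, all three duels are fair coins. On the pair $(c_1,a_1)$, the margins $\gamma_{c_1a_1}$ and $\gamma_{c_1a_1'}$ are positive. Also $\gamma_{c_1'a_1}\ge0$, since otherwise $z\succ a_1\succ c_1'$, whereas $z\parallel c_1$ forces $z\parallel c_1'$.

Each of these three margins has expectation at most $3/(w-1)$. To see this, apply (2) to the given committee, to the one with arms and decoys exchanged, and to the one with each $a'$ moved immediately below $a$. Hence some comparable pair has all three margins in $[0,9/(w-1)]\subset[0,1/4]$.

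For such a margin $\gamma$, the relative entropy between Bernoulli laws satisfies
$$\mathrm{KL}(\tfrac12\,\|\,\tfrac12+\gamma)=-\tfrac12\ln(1-4\gamma^2)\le\tfrac83\gamma^2\le216/(w-1)^2.$$
We conclude with the change-of-measure inequality [13, Lemma 1]. If a sequential test separates two bandit models $\nu,\nu'$ with both errors at most $\delta$, and samples action $i$ a total of $T_i$ times, then $\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i\|\nu_i')\ge\ln(1/(2.4\delta))$. ∎

### 3.4 Posets of Moderate Size

**Theorem 3.** Every poset with $K$ arms and width $w$ satisfies
$$\Delta^*(\mathcal S)\ge\frac1{2\pi\sqrt w\,\lambda},\qquad \lambda=1+\lceil\log_2K\rceil.$$
For every $m\ge2$, some poset with $2m$ arms satisfies $\Delta^*(\mathcal S)\le2\sqrt{\ln(2m)/m}$.

*Proof.* Partition $\mathcal S$ into $w$ chains, and take one coordinate for each dyadic interval of each chain. Let $v_a$ indicate the intervals that contain $a$. In each chain, $\{a:c\succcurlyeq a\}$ is a lower segment, hence a disjoint union of at most $\lambda$ dyadic intervals. Let $u_c$ indicate these intervals, over all chains. Then
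$$\langle u_c,v_a\rangle=\mathbf 1_{c\succcurlyeq a},\qquad \|u_c\|\,\|v_a\|\le\sqrt w\,\lambda.$$

Draw a standard Gaussian vector $g$. Give $c$ the sign of $\langle g,u_c\rangle$ and $a'$ the sign of $\langle g,v_a\rangle$. Form four blocks in this order: positive arms, positive decoys, negative arms, negative decoys. Apply a uniform cyclic rotation to the blocks, and shuffle each block uniformly.

All margins between arms vanish. An arm is above a decoy with probability $3/4$ if their signs agree, and $1/4$ otherwise. The signs disagree with probability equal to the angle between the vectors divided by $\pi$. Thus
$$\gamma_{ca'}=\frac1{2\pi}\arcsin\frac{\langle u_c,v_a\rangle}{\|u_c\|\|v_a\|},$$
and Lemma 2.5 gives the first claim.

For the second, take $m$ upper arms $c$, $m$ lower arms $a$, and independent uniform signs $\xi_{ca}$. Put $c\succ a$ exactly when $\xi_{ca}=1$. For one ranking of the upper arms and the decoys of the lower arms, Hoeffding's inequality shows that $\sum\xi_{ca}\gamma_{ca'}>m\sqrt{m\ln 2m}$ has probability at most $(2m)^{-2m}$. There are $(2m)!<\frac12(2m)^{2m}$ rankings. So some choice of signs has at least $m^2/2$ positive entries and avoids this event for all rankings. For that poset, any rational family has $\Delta m^2/2\le m\sqrt{m\ln2m}$. ∎

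In particular, $\Delta^*(\mathcal S)=O(1/w)$ requires $K=2^{\Omega(\sqrt w)}$.

## 4 Related Works

Dueling bandits on posets, and the use of decoys in them, are due to Audiffren and Ralaivola [1]. Both [1] and the account in the survey [2] treat $\Delta$ as a given parameter. The noiseless selection problem, which needs no decoys, is studied in [3].

The closest earlier results concern voting. McGarvey [5] showed that any pattern of pairwise wins and ties is the majority relation of some committee. Alon [6] proved that the best margin available for all oriented graphs on $K$ vertices is $\Theta(K^{-1/2})$. The second half of Theorem 3 is the usual random-graph argument from this area. The first half uses hyperplane rounding [7], and is in the spirit of the logarithmic comparison between orderings and cuts in [8]. These methods give $w^{-1/2}$ up to logarithms, and Theorem 1 shows that the exponent in terms of the width is different. We know of no earlier bound of order $1/w$.

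Two ingredients of the appendix have precedents. The entropy argument over window lengths is a form of the local repetition lemma of Feige, Koren and Tennenholtz [9]. Lemma 3.3 is an expansion property of a union of monotone maps, a subject in which the central result is that of Bourgain and Yehudayoff [10]. Iterated lifts were used to build expanders by Bilu and Linial [11]. The preprint [12] proves lossless expansion for towers of random lifts by following a dense set through its projections, and our proof has the same outline. Uniformly random lifts are not monotone, so we use short shifts and need an additional Fourier argument.

## 5 Conclusion

When duels are decided by rational critics, the width of the poset limits the strength of decoys to $(2+o(1))/w$ in the worst case, and a decoy comparison then costs $\Theta(w^2\log(1/\delta))$ duels. These are limits on the decoys of [1] and on pairwise tests. They do not exclude faster algorithms that find the Pareto front without deciding comparability for arbitrary pairs. It also remains to describe the transition from $w^{-1/2}$ to $2/w$ as $K$ grows.

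## References

[1] J. Audiffren, L. Ralaivola. Decoy bandits dueling on a poset. arXiv:1602.02706. Conference version: Bandits dueling on partially ordered sets, NIPS 2017. Numbered statements refer to the arXiv text.

[2] V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul, E. Hüllermeier. Preference-based online learning with dueling bandits: a survey. JMLR, 2021.

[3] C. Daskalakis, R. Karp, E. Mossel, S. Riesenfeld, E. Verbin. Sorting and selection in posets. SIAM J. Comput., 2011.

[4] H. Block, J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

[5] D. McGarvey. A theorem on the construction of voting paradoxes. Econometrica, 1953.

[6] N. Alon. Voting paradoxes and digraphs realizations. Adv. Appl. Math., 2002.

[7] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.

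[8] M. Charikar, K. Makarychev, Y. Makarychev. On the advantage over random for maximum acyclic subgraph. FOCS 2007.

[9] U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. arXiv:1407.7635.

[10] J. Bourgain, A. Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. GAFA, 2013.

[11] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.

[12] Measure hyperfiniteness and lossless expansion. arXiv:2612.23305.

[13] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[14] N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. Graphs Combin., 2002.

## Appendix: Extended Proofs

Entropies are in nats, and TV denotes total variation distance.

### Proof of Proposition 3.2

Apply Lemma 3.3 with $\eta=\varepsilon/40$ and $\beta=(\varepsilon/(20w))^2$. The bound on $\log|\mathcal S|=\log(wn)$ follows from the lemma. Since $\sqrt n\ge n^\beta\ge10/\eta$, we have $\sqrt n\le\eta n/10$.

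**The poset.** Extend $f_{kl}$ to all of $[n]$ by
$$F_{kl}(x)=\max\big(\{x\}\cup\{f_{kl}(x_0):x_0\le x\}\big).$$
This map is nondecreasing, agrees with $f_{kl}$ on its domain, and satisfies $x\le F_{kl}(x)\le x+\eta n$. Let $D=\lfloor2\eta n\rfloor+1$. On $\mathcal S=[w]\times[n]$, put $(k,x)\succ(l,y)$ if
$$k=l\text{ and }y<x,\qquad\text{or}\qquad k\ne l\text{ and }y\le F_{kl}(x)-D.$$
Call $k$ the chain and $x$ the position of $(k,x)$.

Every relation strictly lowers the position. Conversely, $y\le x-D$ implies $(k,x)\succ(l,y)$ for all $k,l$. Two consecutive relations that both change chain lower the position by at least $2(D-\eta n)>D$, so they compose. The other cases of transitivity follow from the monotonicity of $F_{kl}$. Thus $\mathcal S$ is a poset. It is covered by $w$ chains, and arms at equal positions are incomparable, so its width is $w$.

**The random arms.** Let $E$ be the set of arcs of $G$ whose tail has position in $[3\eta n,(1-\eta)n)$. Then
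$$|E|\ge(1-6\eta)\,w(w-1)\,n.$$
Choose an arc $(k,x)\to(l,y)$ uniformly from $E$. Independently, choose $\ell$ uniformly among the powers of two in $[1,\sqrt n]$, and then $s,t$ independently and uniformly in $\{1,\dots,\ell\}$. Set
$$\begin{aligned}c_1&=(k,\,x+s),& a_1&=(l,\,y-D+t-\ell),\\ c_0&=(k,\,x+s-\ell),& a_0&=(l,\,y-D+t).\end{aligned}$$
All four positions lie in $[n]$, because $\ell\le\eta n/10$ and $D+\ell\le3\eta n$.

Since $F_{kl}(x)=y$, monotonicity gives $c_1\succ a_1$ and $c_0\not\succ a_0$. The position of $a_0$ is less than $x-\eta n+\ell$, hence less than that of $c_0$. So $c_0\parallel a_0$, which proves point 1. Point 2 holds with $z=(l,x+s)$.

**Cutting a ranking into classes.** By linearity, it suffices to prove (2) for one fixed ranking of $\mathcal S\cup\mathcal S'$. Cut it into consecutive classes of $\lfloor n^{1-\beta}\rfloor$ items, the last possibly smaller. The number of classes is $q\le4wn^\beta+1\le n^{2\beta}$.

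Let $\chi(u,v)$ be $\frac12$, $0$ or $-\frac12$ according to whether the class of $u$ is above, equal to or below that of $v$. Then
$$|\gamma_{uv}-\chi(u,v)|\le\tfrac12\,\mathbf 1\{u,v\text{ are in the same class}\}. \tag{3}$$

**Pairs in the same class.** Fix $i\in\{0,1\}$ and condition on $\ell,s,t$. Then $c_i$ is an injective function of the tail of the arc, and $a_i'$ is an injective function of its head.

For a class $C$, let $R_C$ consist of the tails sent into $C$ and the heads sent into $C$. Tails go to arms and heads go to decoys, so $|R_C|\le|C|\le n^{1-\beta}$. By Lemma 3.3, at most $(1+\eta)|C|$ arcs have both $c_i$ and $a_i'$ in $C$. Summing over the classes gives
$$\mathbb P(c_i,a_i'\text{ are in the same class})\le\frac{(1+\eta)\,2wn}{|E|}\le\frac{2+\varepsilon/2}{w-1}. \tag{4}$$

**Pairs in different classes.** Let $u$ be an arm at position $x$. Let $P^+_{u,\ell}$ be the law of the class of a uniform arm of the same chain with position in $(x,x+\ell]$, modulo $n$. Define $P^-_{u,\ell}$ in the same way from $(x-\ell,x]$, and put $V(u,\ell)=\mathrm{TV}(P^+_{u,\ell},P^-_{u,\ell})$.

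Let $H_\ell\in[0,\ln q]$ be the average of the entropy of $P^+_{u,\ell}$ over all arms $u$. The mixture $\bar P=\frac12(P^+_{u,\ell}+P^-_{u,\ell})$ corresponds to a window of length $2\ell$. By Pinsker's inequality,
$$H_{2\ell}-H_\ell=\operatorname{avg}_u\tfrac12\big[\mathrm{KL}(P^+_{u,\ell}\|\bar P)+\mathrm{KL}(P^-_{u,\ell}\|\bar P)\big]\ge\tfrac12\operatorname{avg}_uV(u,\ell)^2.$$
There are at least $\frac12\log_2n$ values of $\ell$, and the left side telescopes. So for a uniform arm $u$,
$$\mathbb E\,V(u,\ell)^2\le\frac{4\ln q}{\log_2n}\le6\beta.$$
The same definitions and bound apply to decoys.

Given the arc and $\ell$, the classes of $c_1$ and $a_1'$ are independent, with laws $P^+_{(k,x),\ell}$ and $P^-_{(l,y-D)',\ell}$. The same holds for $c_0$ and $a_0'$ with the signs exchanged. The range of $\chi$ has length one, so the conditional expectations of $\chi(c_1,a_1')$ and $\chi(c_0,a_0')$ differ by at most
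$$V((k,x),\ell)+V((l,y-D)',\ell).$$
Each of $(k,x)$ and $(l,y-D)'$ is independent of $\ell$ and takes any given value with probability at most $(w-1)/|E|\le2/(wn)$. Therefore
$$\mathbb E\chi(c_1,a_1')-\mathbb E\chi(c_0,a_0')\le4\sqrt{6\beta}\le\frac\varepsilon{2w}. \tag{5}$$
Combining (3), (4) for both values of $i$, and (5) proves (2). ∎

### Proof of Lemma 3.3

**Parameters.** Put
$$d=2(w-1),\qquad\alpha=1+\eta/4,\qquad Q=\lceil(32d^2)^{5/\eta}\rceil,\qquad A=16dQ^2/\eta.$$
For an even integer $g\ge2$, put
$$h=\Big\lceil\frac{3(g+A\ln d)}\beta\Big\rceil,\quad B=\Big\lceil\frac{2h}\eta\Big\rceil,\quad M=d^g+\lceil(12Q^2B)^{3/\beta}\rceil,\quad b=MB,\quad n=b^h.$$
For fixed $\eta$, $\log n$ is bounded by a polynomial in $g$, $w$ and $1/\beta$. We can therefore choose $g=O_\eta(\log(w/\beta))$ such that
$$(1+\eta/2)^{g/2}>1+\log_2(wn). \tag{6}$$
Both stated bounds on $n$ then hold.

**Step 1: a tower of graphs.** Let $G_0$ be the complete loopless digraph on $[w]$. Given $G_j$, with vertex set $V_j$, assign to each arc $e=(u,v)$ a shift $s_e\in[M]$, to be chosen below. The graph $G_{j+1}$ has vertex set $V_j\times[b]$ and arcs
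$$(u,i)\to(v,i+s_e),\qquad 0\le i<b-s_e.$$
The projection $G_{j+1}\to G_j$ is injective on the arcs incident to any one vertex. In particular, all total degrees are at most $d$.

Read the digits in base $b$, most significant first, to identify $V_h$ with $[w]\times[n]$, and let $G=G_h$. By induction, the arcs above the arc $(k,l)$ of $G_0$ form a strictly increasing partial map $f_{kl}$. Its domain has at least $(b-M)^h\ge(1-\eta)n$ points, and
$$0\le f_{kl}(x)-x\le M\sum_{j<h}b^j\le 2n/B\le\eta n.$$
This proves point 1 for any choice of shifts.

**Step 2: removing short cycles.** Cycles, girth and connectivity refer to the underlying undirected multigraph.

At each level $j<g$, choose the shifts so that no cycle of length at most $g$ has signed sum of shifts equal to zero. This can be done greedily. Each arc lies in at most $d^g<M$ such cycles, and each cycle forbids at most one value for its last assigned arc.

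Suppose that $G_j$ has girth at least $L$, where $L\le g$. A cycle of length at most $L$ in $G_{j+1}$ would project to a non-backtracking closed walk of the same length, which must be a cycle. Its signed sum of shifts would be zero, which we have excluded. Thus $G_g$ has girth greater than $g$. The same is true at all later levels, since projections of cycles contain cycles.

**Step 3: choosing the remaining shifts.** Write $\omega(x)=\exp(2\pi\mathrm ix)$, and let $\|x\|$ be the distance from a real $x$ to $\mathbb Z$. Call a frequency $\theta\in\{0,1/b,\dots,(b-1)/b\}$ *resonant* if $\|q\theta\|<Q/M$ for some integer $1\le q<Q$.

For each $q$, this condition describes $q$ intervals of the circle of total length $2Q/M$. They contain at most $2QB+q$ frequencies. Hence at most $3Q^2B$ frequencies are resonant.

Given $\theta$ and $z:V_j\to\mathbb C$, call an arc $e=(u,v)$ *aligned* if
$$|z_v-\omega(\theta s_e)z_u|<Q^{-1}\max(|z_u|,|z_v|).$$

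*Claim.* For $g\le j<h$, the shifts of $G_j$ can be chosen so that, for every nonresonant $\theta$ and every $z$, each $U\subset V_j$ spans at most $\alpha|U|$ aligned arcs.

To prove the claim, choose the shifts independently and uniformly. For nonresonant $\theta$ and $1\le q<Q$, summing a geometric series gives
$$|\mathbb E\,\omega(q\theta s_e)|\le\frac1{2M\|q\theta\|}\le\frac1{2Q}.$$
We also have $\mathbf 1\{\|x\|\le\frac1{2Q}\}\le\frac{\pi^2}4\big|\frac1Q\sum_{q\in[Q]}\omega(qx)\big|^2$. Expanding the square shows that, for every real $\phi$,
$$\mathbb P\Big(\|\theta s_e-\phi\|\le\frac1{2Q}\Big)\le\frac{\pi^2}4\Big(\frac1Q+\frac1{2Q}\Big)\le\frac4Q. \tag{7}$$

If the property in the claim fails, there is a connected subgraph of aligned arcs with $m$ arcs and fewer than $m/\alpha$ vertices. Its average degree exceeds $2+\eta/2$. The Moore bound [14] implies that a graph with average degree $\bar d\ge2$ and girth at least $2r+1$ has at least $(\bar d-1)^r$ vertices. By (6), $m>1+\log_2(wn)$.

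On an aligned arc, $z_v$ and $\omega(\theta s_e)z_u$ are nonzero and make an angle of at most $\arcsin(1/Q)\le\pi/(2Q)$. Round each $\arg(z_u)/2\pi$ to a nearest multiple $\phi_u$ of $1/(4Q)$. Every arc of the subgraph then satisfies
$$\|\theta s_e-(\phi_v-\phi_u)\|\le\frac1{2Q}.$$

There are at most $b$ frequencies. There are at most $|V_j|d^{2m}$ connected subgraphs with $m$ arcs, since each is traced by a walk of length $2m$. Each has at most $(4Q)^{m/\alpha}$ choices of rounded phases. Using (7), $b|V_j|\le wn$ and $1-1/\alpha\ge\eta/5$, the probability of failure is at most
$$wn\sum_{m>1+\log_2(wn)}\big(16d^2Q^{-\eta/5}\big)^m\le wn\sum_{m>1+\log_2(wn)}2^{-m}<1.$$
This proves the claim. We fix such shifts, level by level.

**Step 4: an inequality on a dense set.** Suppose that point 2 fails. Take a counterexample $R$ that is minimal under inclusion, and let $F$ be the set of arcs it spans. By minimality, every $X\subset R$ meets at least $(1+\eta)|X|$ arcs of $F$.

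Fix $g\le j<h$, a nonresonant $\theta$ and $z:V_j\to\mathbb C$. Let $N_u$ count the vertices of $R$ above $u\in V_j$, and let $N_e$ count the arcs of $F$ above an arc $e=(u,v)$ of $G_j$. Then $N_e\le\min(N_u,N_v)$. Put $Z=\sum_uN_u|z_u|^2$.

Apply the property of $R$ to the superlevel sets of $|z|^2$, lifted to $R$, and integrate. This gives
$$\sum_eN_e\max(|z_u|^2,|z_v|^2)\ge(1+\eta)Z.$$
Likewise, apply the claim to the superlevel sets of $u\mapsto N_u|z_u|^2$. This gives
$$\sum_{e\text{ aligned}}N_e\min(|z_u|^2,|z_v|^2)\le\sum_{e\text{ aligned}}\min(N_u|z_u|^2,N_v|z_v|^2)\le\alpha Z.$$
On an aligned arc, the larger of $|z_u|^2,|z_v|^2$ is at most $(1-1/Q)^{-2}$ times the smaller. Since $Q\ge12/\eta$, we have $\alpha(1-1/Q)^{-2}\le1+\eta/2$. So the arcs that are not aligned contribute at least $\eta Z/2$ to the first sum, and
$$\sum_{e=(u,v)}N_e\,|z_v-\omega(\theta s_e)z_u|^2\ge\frac{\eta}{2Q^2}\sum_uN_u|z_u|^2. \tag{8}$$

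**Step 5: the entropy of a dense set.** Let $\mathbf e$ be uniform in $F$, and let $\mathbf u$ be its tail or its head according to an independent fair coin. Write $\mathbf e_j,\mathbf u_j$ for their projections to $G_j$, so that $\mathbf u_{j+1}=(\mathbf u_j,X_{j+1})$ for a digit $X_{j+1}\in[b]$. Let $\kappa_j=I(X_{j+1};\mathbf e_0\mid\mathbf u_j)$. The chain rule gives
$$\sum_{j<h}H(X_{j+1}\mid\mathbf u_j)\le\ln|R|\le(1-\beta)h\ln b,\qquad\sum_{j<h}\kappa_j\le H(\mathbf e_0\mid\mathbf u_0)\le\ln d. \tag{9}$$

Fix $g\le j<h$. Let $p_u$ be the law of $X_{j+1}$ given $\mathbf u_j=u$, and let $p_{u,e}$ be its law given also $\mathbf e_j=e$. Given $\mathbf u_j$, the arcs $\mathbf e_0$ and $\mathbf e_j$ determine each other. Hence
$$\kappa_j=\tfrac12\,\mathbb E\big[\mathrm{KL}(p_{u,e}\|p_u)+\mathrm{KL}(p_{v,e}\|p_v)\big],$$
where $e=(u,v)$ is distributed as $\mathbf e_j$.

Let $T_s$ be translation by $s$ on $\mathbb Z/b\mathbb Z$. By construction, $p_{v,e}=T_{s_e}p_{u,e}$. Put $\psi_u=\sqrt{p_u}$, a unit vector, with $\psi_u=0$ if $u$ has probability zero. The triangle inequality and the bound $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$ give
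$$\mathbb E\,\|\psi_v-T_{s_e}\psi_u\|_2^2\le4\kappa_j.$$

Apply (8) to the Fourier coefficients $z_u=b^{-1/2}\sum_i\psi_u(i)\,\omega(\theta i)$, and sum over the nonresonant $\theta$. Let $\psi_u^\perp$ be the projection of $\psi_u$ on these frequencies. We have $\mathbb P(\mathbf e_j=e)=N_e/|F|$ and $\mathbb P(\mathbf u_j=u)\le dN_u/(2|F|)$. Parseval's identity therefore yields
$$\mathbb E\,\|\psi^\perp_{\mathbf u_j}\|_2^2\le\frac{dQ^2}\eta\cdot4\kappa_j=\frac{A\kappa_j}4. \tag{10}$$

By Cauchy–Schwarz, the resonant part $\psi_u-\psi_u^\perp$ is bounded pointwise by $\sqrt{3Q^2B/b}$. So any digit $i$ with $p_u(i)>12Q^2B/b$ has $|\psi_u^\perp(i)|\ge\psi_u(i)/2$. These digits have total probability at most $4\|\psi_u^\perp\|_2^2$. Since $12Q^2B\le b^{\beta/3}$, the remaining digits give
$$H(p_u)\ge\big(1-4\|\psi_u^\perp\|_2^2\big)\ln\frac b{12Q^2B}\ge\Big(1-\frac\beta3-4\|\psi_u^\perp\|_2^2\Big)\ln b.$$
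Averaging over $u$ and using (10), we get $H(X_{j+1}\mid\mathbf u_j)\ge(1-\beta/3-A\kappa_j)\ln b$.

Finally, sum over $g\le j<h$ and compare with (9):
$$(1-\beta)h\ \ge\ (h-g)\Big(1-\frac\beta3\Big)-A\ln d\ \ge\ \Big(1-\frac{2\beta}3\Big)h.$$
The last inequality holds by the choice of $h$. This contradiction proves point 2. ∎
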